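# Worst-Case Divergence of 3-D Velocity-Regulated Source Seeking Grows with the Probing Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controller of Lin, Song, You and Wu, which steers a three-dimensional nonholonomic vehicle to a source by regulating its forward, pitch and yaw velocities. In a quadratic field it is known to converge locally for suitable gains and a large probing frequency $\omega$. We show that this guarantee cannot be made global. For any positive gains and all large $\omega$, some trajectories starting far from the source diverge exponentially. The largest exponent is $(\Gamma+o(1))\sqrt\omega$, with $\Gamma$ explicit. For probing amplitudes up to 2, the guarantee cannot be made semiglobal either: from a fixed open set of initial states, the vehicle retreats to a distance at least of order $\sqrt\omega$. For the same amplitudes we find the critical slope of a concave radial field. Below it, the loop is semiglobally bounded if the bias velocity is small. Above it, the loop is not. If, in addition, the slope is bounded and the steering gains are equal and satisfy an explicit inequality, an open set of trajectories escapes to infinity at a speed of order $\omega$.

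## I. Introduction

A vehicle operating underwater or underground may have to find the source of a signal without knowing its own position. Extremum seeking addresses this task by making the vehicle oscillate and feeding the measured response back to its velocities.

Zhang et al. [2] tuned the forward velocity of a planar vehicle, and Cochran and Krstic [3] tuned its angular velocity. Cochran et al. [4] treated three dimensions at constant speed. To reduce overshoot, Ghods and Krstic [5] made the forward velocity depend on the washout-filtered signal. Lin, Song, You and Wu [1] carried this design to three dimensions and proved local exponential convergence under fast probing. The stochastic planar counterpart in [6] also has a local guarantee.

For many extremum seeking schemes, suitable tuning enlarges the region of attraction without limit [7], [8]. Nonlocal results for nonholonomic vehicles were obtained by Suttner and Krstic [9] and by Todorovski and Krstic [10]. More recently, Wang [11] and Yang, Dong and Zhou [12] proved semiglobal practical results for torque-tuned and dual-channel designs. These works use other feedback laws, but they suggest that the local theorem of [1] might extend in the same way.

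This paper shows that it does not, and measures the failure. The controller and the unsaturated kinematic model of [1] are left unchanged.

1. In the quadratic field of [1], for arbitrary fixed positive gains, the worst-case exponent of divergence is asymptotic to $\Gamma\sqrt\omega$ as $\omega\to\infty$. We give both a construction and a matching upper bound.
2. For amplitudes $a\le2$, the critical asymptotic slope of a concave radial field is $L_*=h/(bJ_0(a))$, where $h$ is the filter bandwidth and $b$ the velocity gain. Semiglobal boundedness holds below $L_*$ for a small bias velocity, and fails above it.
3. For finite slopes above $L_*$ and equal steering gains satisfying (20), we construct an open set of escaping trajectories and compute their speed. Condition (20) always holds just above $L_*$.

To our knowledge, no divergence result or slope threshold was previously available for this loop.

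The first result concerns a regime in which averaging is invalid. The vehicle moves in six short jumps per probing period. Such stationary-phase jumps are known as scattering on resonances [13], and exponential growth through repeated kicks occurs in Fermi acceleration [14]. Our selection of the jumps follows the spirit of the anti-integrable limit [15]. The estimates needed for this loop are proved below.

Section II describes the system. Section III treats exponential divergence, and Section IV derives the critical slope. Section V evaluates the results for the gains used in [1].

## II. Problem Description and Control Scheme

### A. Problem Description

Place the source at the origin. The vehicle has center $r\in\mathbb R^3$, pitch $\alpha\in\mathbb R$, yaw $\theta\in\mathbb R$ and heading
$$u=(\cos\alpha\cos\theta,\ \cos\alpha\sin\theta,\ \sin\alpha).$$
It obeys $\dot r=vu$, $\dot\alpha=\psi_\alpha$, $\dot\theta=\psi_\theta$. A sensor at distance $R>0$ ahead of the center reads
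$$J=f^*-F(|r+Ru|).$$
We consider two kinds of fields.

- The *quadratic field* has $F(d)=qd^2$ with $q>0$. For this field we put $L=\infty$.
- A *field of bounded slope* has a convex $C^2$ profile $F$ with $F(0)=F'(0)=0$, $F'>0$ on $(0,\infty)$, and $L=\lim_{d\to\infty}F'(d)<\infty$.

### B. Control Scheme

The control laws of [1] are
$$
\begin{aligned}
v&=V_c+b\xi, & \psi_\alpha&=a\omega\cos\omega t+c_\alpha\xi\sin\omega t,\\
\xi&=\tfrac{s}{s+h}[J], & \psi_\theta&=-a\omega\sin\omega t+c_\theta\xi\cos\omega t,
\end{aligned}
\tag{1}
$$
with all parameters positive. Put $X=-\xi$ and $E=f^*-\frac h{s+h}[J]$. A filter initially at rest corresponds to $E(0)=f^*$. The closed loop is
$$
\begin{aligned}
\dot r&=(V_c-bX)u, & \dot\alpha&=a\omega\cos\omega t-c_\alpha X\sin\omega t,\\
\dot E&=hX, & \dot\theta&=-a\omega\sin\omega t-c_\theta X\cos\omega t,
\end{aligned}
\tag{2}
$$
where $X=F(|r+Ru|)-E$.

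Define
$$Y=F(|r|)-E,\qquad \Delta=Y-X,\qquad G=F'(|r|),\qquad g=-Gr/|r|,$$
with $g=0$ at the origin. Then
$$\dot Y=X(b\,g\cdot u-h)-V_c\,g\cdot u. \tag{3}$$
For both kinds of fields, $\Delta=R\,g\cdot u+o(G)$ as $|r|\to\infty$.

We call the loop *semiglobally bounded* if there is a constant $D$ with the following property. For each bounded set of initial values of $(r,E)$, there are $D'$ and $\omega_0$ such that all solutions from that set, with any heading and any $\omega\ge\omega_0$, satisfy
$$\sup_t|r|\le D',\qquad \limsup_{t\to\infty}|r|\le D.$$
This is necessary for semiglobal practical stability of any bounded attractor under fast probing.

## III. Instability of the Closed-loop System

In this section the field is quadratic and all parameters except $\omega$ are fixed. The symbols $O$ and $o$ refer to $\omega\to\infty$. They are uniform in the solution, in the indices, and in the radius $\rho$ used below.

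### A. Passage Through a Resonance

Let $\tau=\omega t$ and denote $d/d\tau$ by a prime. Put
$$\Theta=(\alpha,\theta),\qquad \Theta_d=a(\sin\tau,\cos\tau),\qquad C=(c_\alpha\sin\tau,\ c_\theta\cos\tau).$$
Then
$$r'=\frac{V_c-bX}{\omega}u,\qquad \Theta'=\Theta_d'-\frac X\omega C,\qquad E'=\frac h\omega X. \tag{4}$$

Identify the horizontal plane with $\mathbb C$. The vertical and horizontal parts of the heading are
$$u_z=\operatorname{Im}e^{i\alpha},\qquad u_h=\tfrac12\big(e^{i(\theta+\alpha)}+e^{i(\theta-\alpha)}\big).$$
Three linear forms $\ell\Theta\in\{\alpha,\theta+\alpha,\theta-\alpha\}$ therefore govern the motion. The sinusoid $\ell C(\tau)$ has amplitude $c_\alpha$ for the first form, and $\bar c=(c_\alpha^2+c_\theta^2)^{1/2}$ for the other two.

The zeros of these sinusoids are distinct. We list them as $0=\tau_0<\tau_1<\cdots$, so that $\tau_{k+3}=\tau_k+\pi$, and call them *resonances*. Let $\ell_k$ be the form with $\ell_kC(\tau_k)=0$, and let $c_k$ be its amplitude. A resonance is *vertical* if $\ell_k\Theta=\alpha$, and *horizontal* otherwise.

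Put $\sigma_k=(\tau_k+\tau_{k+1})/2$ and $\sigma_{-1}=0$. We call $[\sigma_{k-1},\sigma_k]$ *cell $k$*, and write $r_k,E_k,Y_k$ for values at $\sigma_k$. Define
$$\kappa_z=b\sqrt{\frac{2\pi q}{c_\alpha}},\qquad \kappa_w=\frac b2\sqrt{\frac{2\pi q}{\bar c}},$$
$$\Gamma=\frac{\sqrt{\kappa_z^2+4\kappa_w^2}}{\pi}=b\sqrt{\frac{2q}{\pi}\Big(\frac1{c_\alpha}+\frac1{\bar c}\Big)}. \tag{5}$$
Let $\kappa_k=\kappa_z$ at vertical resonances and $\kappa_k=\kappa_w$ at horizontal ones.

**Lemma 1.** Let $\rho\ge\omega$, and suppose that $|r|\le\rho$ and $|E|\le q\rho^2$ at the start of cell $k$. For large $\omega$, the solution exists throughout the cell and has the following properties.

(i) Within the cell, $r$ changes by $O(\rho/\sqrt\omega)$ and $E$ by $O(\rho^2/\omega)$.

(ii) On a subinterval at distance at least $l>0$ from $\tau_k$, $r$ changes by $O(1/l)$.

(iii) For $k\ge1$,
$$r_k-r_{k-1}=\kappa_k\sqrt{\frac{|Y_{k-1}|}{q\omega}}\;e_k+o\Big(\frac\rho{\sqrt\omega}\Big). \tag{6}$$
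At a vertical resonance, $e_k=(0,0,\cos(\ell_k\Theta(\tau_k)+\chi_k))$. At a horizontal one, $e_k$ is the horizontal unit vector of argument $\ell_k\Theta(\tau_k)+\chi_k$. The constant $\chi_k$ depends only on $k$ and the sign of $Y_{k-1}$.

*Proof.* Let $\varphi=\ell\Theta$. Wherever $\ell C\ne0$, (4) gives
$$\frac X\omega e^{i\varphi}=\frac{\ell\Theta_d'}{\ell C}e^{i\varphi}+\frac i{\ell C}\,(e^{i\varphi})'. \tag{7}$$
Integrate the last term by parts. For $\ell\ne\ell_k$, the integral of (7) over any subinterval of the cell is $O(1)$. For $\ell=\ell_k$, it is $O(1/l)$ on the subintervals in (ii), because $|\ell_kC|$ is comparable to $|\tau-\tau_k|$. These bounds do not involve $X$. The term $V_c$ contributes $O(1/\omega)$, so (ii) follows.

As long as $|r|\le2\rho$ and $|E|\le2q\rho^2$, we have $X=O(\rho^2)$. Take $l=\sqrt\omega/\rho$. The displacement is $O(l\rho^2/\omega)$ on $|\tau-\tau_k|\le l$ and $O(1/l)$ elsewhere. Both are $O(\rho/\sqrt\omega)$. Also $E'=O(\rho^2/\omega)$. The provisional bounds are thus never reached, which proves existence and (i).

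For (iii), put $y=Y_{k-1}/\rho^2$, so that $|y|\le2q$. By (i), $X=\rho^2(y+o(1))$ throughout the cell. Fix $M$ and write $\tau=\tau_k+x\sqrt\omega/\rho$. For $|x|\le M$ and $\varphi=\ell_k\Theta$, (4) gives
$$\varphi(\tau)=\varphi(\tau_k)\mp\tfrac12c_kyx^2+o(1),$$
where the sign depends only on $k$. Using (7) for $|x|>M$, we obtain
$$\int_{\text{cell}}\frac X\omega e^{i\varphi}d\tau=\frac\rho{\sqrt\omega}\Big[e^{i\varphi(\tau_k)}\int_{-M}^My\,e^{\mp ic_kyx^2/2}dx+O(1/M)+o(1)\Big].$$

Integration by parts bounds each tail of this Fresnel integral by $2/(c_kM)$, uniformly in $y$. The complete integral has modulus $\sqrt{2\pi|y|/c_k}$, and its argument depends only on $k$ and the sign of $y$. The other two forms contribute $O(1)=o(\rho/\sqrt\omega)$. Letting $\omega\to\infty$ and then $M\to\infty$ proves (6). ∎

### B. The Exact Rate of Divergence

**Proposition 1.** In the quadratic field, for sufficiently large $\omega$, every solution of (2) exists for all $t\ge0$ and satisfies
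$$\limsup_{t\to\infty}\frac{\log(1+|r(t)|)}t\le(\Gamma+o(1))\sqrt\omega .$$

*Proof.* Since $\dot E\ge-hE$, we have $E\ge-|E(0)|$. Put
$$\rho(\tau)=\max\Big\{\omega\sqrt{1+|E(0)|/q},\ |r|,\ \sqrt{|E|/q}\Big\}.$$
Then $|Y|\le q\rho^2(1+\omega^{-2})$. Lemma 1 applies in every cell, so the solution is global.

Three consecutive cells contain one vertical and two horizontal resonances. By (6), the total displacement has vertical part at most $(\kappa_z+o(1))\rho/\sqrt\omega$ and horizontal part at most $(2\kappa_w+o(1))\rho/\sqrt\omega$. Meanwhile $E$ changes by $O(\rho^2/\omega)$. Hence, in time $\pi/\omega$, the radius $\rho$ is multiplied by at most $1+(\pi\Gamma+o(1))/\sqrt\omega$. ∎

The next result shows that this bound is asymptotically attained.

**Proposition 2.** In the quadratic field, fix $\gamma\in(0,1)$ and a unit vector $\hat r$ that is neither vertical nor horizontal. Let $\omega$ be sufficiently large. For every $\rho\ge\omega^2$, every initial heading and every filter state with $|E(0)|\le\omega$, there is $d_0\in[\rho/2,2\rho]$ such that the solution with $r(0)=d_0\hat r$ satisfies
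$$\log|r(t)|=\big(\gamma\Gamma\sqrt\omega+O(1)\big)t\qquad\text{for all large }t.$$

*Proof.* Constants may now depend on $\gamma$ and $\hat r$. Let $z_k$ and $w_k$ be the lengths of the vertical and horizontal parts of $r_k$. We choose $d_0$ so that they follow a prescribed sequence.

*Step 1: The reference sequence.* Let $\bar z_0,\bar w_0>0$ be the corresponding lengths for $\rho\hat r$. Write
$$\bar\rho_k=(\bar z_k^2+\bar w_k^2)^{1/2},\qquad \bar Y_k=q\bar\rho_k^2.$$
At resonance $k\ge1$, add $\gamma\kappa_k\bar\rho_{k-1}/\sqrt\omega$ to $\bar z$ if the resonance is vertical, and to $\bar w$ otherwise.

Three steps add the vector
$$\gamma\bar\rho\,\omega^{-1/2}\big[(\kappa_z,2\kappa_w)+O(\omega^{-1/2})\big]$$
to $(\bar z,\bar w)$. Thus $\bar z_k/\bar\rho_k$ and $\bar w_k/\bar\rho_k$ stay bounded away from zero. For some $k_0>0$ it follows that
$$\bar\rho_k/\bar\rho_{k-1}\ge1+k_0/\sqrt\omega,\qquad\sum_{j\le k}\bar\rho_j^2=O(\sqrt\omega\,\bar\rho_k^2). \tag{8}$$

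Eventually the direction of $(\bar z,\bar w)$ is within $O(\omega^{-1/2})$ of that of $(\kappa_z,2\kappa_w)$. From then on, three steps multiply $\bar\rho$ by $1+\gamma\pi\Gamma/\sqrt\omega+O(1/\omega)$.

Call $d_0$ *$n$-regular* if $z_k/\bar z_k$ and $w_k/\bar w_k$ lie in $[1/3,3]$ for $0\le k\le n$. It suffices to find a $d_0$ that is $n$-regular for every $n$. By Lemma 1, every $d_0\in I_0=[\rho/2,2\rho]$ is $0$-regular.

*Step 2: A recursion for the phases.* Suppose that $d_0$ is $n$-regular. Induction with Lemma 1(i) and (8) gives
$$E_k=O(\bar\rho_k^2/\sqrt\omega).$$
Hence Lemma 1 applies in cells $0,\dots,n+1$, and $Y_k>0$ for $k\le n$.

Fix $k\le n$ and consider $\tau\in[\tau_k,\tau_{k+1}]$. Let $l$ be the distance from $\tau$ to the nearer endpoint. Lemma 1 gives
$$|r-r_k|=O\big(\min\{\bar\rho_k/\sqrt\omega,\ 1/l\}\big).$$
Write $X=Z+B$, where $Z=q|r_k|^2-E$ and $B=q|r+Ru|^2-q|r_k|^2$. Then
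$$\int_{\tau_k}^{\tau_{k+1}}|B|\,d\tau=O(\bar\rho_k\log\bar\rho_k),\qquad Z'=-\frac h\omega(Z+B),\qquad Z(\sigma_k)=Y_k.$$
Solving for $Z$ and integrating (4) yields
$$\Theta(\tau_{k+1})=\Theta(\tau_k)-\frac{Y_k}\omega v_k+O(\varepsilon_k), \tag{9}$$
where
$$\varepsilon_k=\frac{\bar\rho_k\log\bar\rho_k}{\omega}\ge1,\qquad v_k=\int_{\tau_k}^{\tau_{k+1}}e^{-h(\tau-\sigma_k)/\omega}C(\tau)\,d\tau .$$

The vectors $C_k=C(\tau_k)$ and $C_{k+1}$ are linearly independent. Direct integration gives
$$v_k=\tan\frac{\tau_{k+1}-\tau_k}2\,(C_k+C_{k+1})+O(1/\omega). \tag{10}$$

Let $\vartheta_k$ be the azimuth of $r$ at $\sigma_k$, continued along the trajectory from the azimuth $\vartheta_{-1}$ of $\hat r$. Define
$$y_k=Y_k-\bar Y_k,\qquad D_k=\Theta(\tau_k)-\Theta(0)-(0,\vartheta_{k-1}-\vartheta_{-1})+\frac1\omega\sum_{j<k}\bar Y_jv_j .$$
The azimuth changes by $o(1)$ in each cell. Therefore $D_0=0$ and
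$$D_{k+1}=D_k-\frac{y_k}\omega v_k+O(\varepsilon_k),\qquad k\le n. \tag{11}$$

By (6), the resonant coordinate ($z$ or $w$) changes in cell $k\ge1$ by
$$\kappa_k\sqrt{\frac{Y_{k-1}}{q\omega}}\cos p_k+o\Big(\frac{\bar\rho_k}{\sqrt\omega}\Big), \tag{12}$$
while the other coordinate changes by $o(\bar\rho_k/\sqrt\omega)$. Here $p_k$ equals $\ell_kD_k$ plus a constant independent of $d_0$.

Choose an interval $\mathcal W_k\subset[-2\pi,2\pi]$ such that $\cos p_k$ takes the values $1$ and $-1$ when $\ell_kD_k$ is at its two endpoints.

*Step 3: Bounded phases force tracking.* Let $n\ge1$. Suppose that $d_0$ is $(n-1)$-regular and that $|\ell_kD_k|\le2\pi$ for $k\le n$.

The kernel of $\ell_k$ is spanned by $C_k$, so $D_k=T_kC_k+O(1)$ with scalars $T_k$ and $T_0=0$. Compare coefficients in (11) in the basis $C_k,C_{k+1}$. By (10), for $k<n$,
$$|y_k|=O\big(\omega(|T_k|+\varepsilon_k)\big),\qquad |T_{k+1}|\le(1+O(1/\omega))|T_k|+O(\varepsilon_k).$$
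By (8), $\varepsilon_k$ grows by a factor of at least $1+k_0/\sqrt\omega$ per step. Summing the recursion gives $T_k=O(\sqrt\omega\,\varepsilon_k)$. Since $\bar\rho_k\ge\omega^2$, we conclude that
$$D_n=O(\sqrt\omega\,\varepsilon_n),\qquad y_k=O(\sqrt\omega\,\bar\rho_k\log\bar\rho_k)=o(\bar\rho_k^2/\sqrt\omega)\quad(k<n). \tag{13}$$

Now $q(|r_k|^2-\bar\rho_k^2)=y_k+E_k$. By (13) and Lemma 1(i), this quantity changes by $o(\bar\rho_k^2/\sqrt\omega)$ in each cell $1\le k<n$. The nonresonant coordinate changes by $o(\bar\rho_k/\sqrt\omega)$, and its reference value is unchanged. Hence each of $z_k^2-\bar z_k^2$ and $w_k^2-\bar w_k^2$ changes by $o(\bar\rho_k^2/\sqrt\omega)$.

Both differences are $o(\rho^2)$ at $k=0$. Indeed, $|r_0|=(1+o(1))\rho$ and the direction of $r_0$ is within $o(1)$ of $\hat r$. Summing with (8), and using Lemma 1(i) in cell $n$, gives
$$z_k/\bar z_k=1+o(1),\qquad w_k/\bar w_k=1+o(1)\qquad(k\le n). \tag{14}$$
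In particular, $d_0$ is $n$-regular.

Let $\bar x\in\{\bar z_{n-1},\bar w_{n-1}\}$ be the coordinate that is resonant in cell $n$. Equations (12)–(14) give
$$y_n=\frac{2q\kappa_n\bar x\,\bar\rho_{n-1}}{\sqrt\omega}(\cos p_n-\gamma)+o\Big(\frac{\bar\rho_n^2}{\sqrt\omega}\Big). \tag{15}$$

*Step 4: Selection of the initial distance.* We construct nested compact intervals $I_n\subset I_0$, $n\ge1$, with two properties:

- Every $d_0\in I_n$ is $(n-1)$-regular and satisfies $\ell_kD_k\in\mathcal W_k$ for $1\le k\le n$.
- The continuous function $\ell_nD_n$ attains both endpoints of $\mathcal W_n$ on $I_n$.

Suppose that $I_n$ is given, $n\ge1$. Step 3 applies to all its points. By (15), $y_n$ takes values of both signs on $I_n$, of magnitude at least a constant times $\bar\rho_n^2/\sqrt\omega$. The same holds for $n=0$, because $y_0=q(d_0^2-\rho^2)+o(\rho^2)$.

By (11) and (13),
$$\ell_{n+1}D_{n+1}=-\frac{y_n}\omega\,\ell_{n+1}v_n+O(\sqrt\omega\,\varepsilon_n).$$
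The factor $\ell_{n+1}v_n$ is bounded away from zero by (10). At the two values of $y_n$ just found, the first term exceeds the error by a factor at least of order $\bar\rho_n/(\omega\log\bar\rho_n)$, which tends to infinity.

Thus $\ell_{n+1}D_{n+1}$ takes values below $-2\pi$ and above $2\pi$ on $I_n$. By continuity, some compact subinterval $I_{n+1}$ is mapped onto $\mathcal W_{n+1}$. Any point of $\bigcap_nI_n$ is $n$-regular for every $n$. ∎

Letting $\gamma\to1$ gives the following.

**Corollary 1.** For the quadratic field and any fixed positive parameters,
$$\lim_{\omega\to\infty}\ \frac1{\sqrt\omega}\ \sup_{\text{solutions}}\ \limsup_{t\to\infty}\frac{\log(1+|r(t)|)}t=\Gamma .$$
The limit is unchanged if the filter is required to start at rest. In particular, for all large $\omega$, no bounded set is globally attractive.

**Remark 1.** The rate $\Gamma$ does not depend on $a$, $h$, $R$ or $V_c$. The initial states in Proposition 2 are specially selected, and we do not claim that they have positive measure. The examples of the next section occupy open sets that do not depend on $\omega$.

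## IV. Parameter Selection and the Critical Slope

From now on, $0<a\le2$. This covers the interval $[1.25,1.65]$ recommended in [1], part of its other recommended interval, and both amplitudes used in its simulations. Let $J_0,J_1$ be the Bessel functions of the first kind, let $j\approx2.405$ be the first positive zero of $J_0$, and set
$$L_*=\frac h{bJ_0(a)}.$$

Write $\langle\cdot\rangle$ for the mean over one period in $\tau$. Let $\lambda_a$ be the least variance of
$$n\cdot u(\hat\alpha+a\sin\tau,\ \hat\theta+a\cos\tau)$$
over all unit vectors $n$ and constant angles $\hat\alpha,\hat\theta$. Appendix A shows that $\lambda_a>0$.

**Proposition 3.** Let $0<a\le2$, and let the field have bounded slope $L<L_*$. If $V_c<bRL\lambda_a$, the loop is semiglobally bounded.

The proof is in Appendix B. We now show that $L_*$ cannot be increased.

Consider a vehicle below the source, pointing toward it. Introduce $z>0$, $\delta\in\mathbb R^2$, $\beta$ and $\hat\theta$ by
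$$r=-z(\delta,1),\qquad \alpha=\frac\pi2-\beta+a\sin\tau+\frac{c_\alpha Y}\omega\cos\tau,\qquad \theta=\hat\theta+a\cos\tau-\frac{c_\theta Y}\omega\sin\tau.$$
Put
$$N=\frac{c_\alpha Y}\omega,\qquad A=\sqrt{a^2+N^2},\qquad \nu=\frac Y{zG},\qquad \hat g=\frac gG,\qquad \mathbf e=(\cos\hat\theta,\sin\hat\theta).$$
Besides (3), the exact equations are
$$
\begin{aligned}
\dot z&=(bX-V_c)u_z,&\dot\beta&=-c_\alpha(\Delta\sin\tau-\omega^{-1}\dot Y\cos\tau),\\
\dot\delta&=(bX-V_c)(u_h-\delta u_z)/z,&\dot{\hat\theta}&=c_\theta(\Delta\cos\tau+\omega^{-1}\dot Y\sin\tau).
\end{aligned}
$$

Suppose that $Y>0$, that $N,\nu,\delta$ are bounded, and that
$$\zeta=\max\{1/z,\ G/Y,\ G/\omega\}$$
is small. In this section, $o(1)$ refers to $\zeta\to0$. We have $X=Y(1+o(1))$ and $\Delta=G(R\hat g\cdot u+o(1))$.

The variables $\log Y,\log z,\delta,\beta,\hat\theta$ have time derivatives $O(G)$. They therefore change by $O(G/\omega)$ in one probing period, and $G$ changes by a factor $1+o(1)$. Write the increment of a variable $x$ over that period as $(2\pi G/\omega)\mathcal Dx$. Freezing the variables in the integrands and writing $m=\langle u\rangle$ gives
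$$
\begin{aligned}
\mathcal D\log Y&=b\,\hat g\cdot m-h/G+o(1),\\
\mathcal D\log z&=b\nu\,(m_z+o(1)),\\
\mathcal D\delta&=b\nu\,(m_h-\delta m_z+o(1)),\\
\mathcal D\beta&=-c_\alpha\big\langle\hat g\cdot u\,(R\sin\tau-b(Y/\omega)\cos\tau)\big\rangle+o(1),\\
\mathcal D\hat\theta&=c_\theta\big\langle\hat g\cdot u\,(R\cos\tau+b(Y/\omega)\sin\tau)\big\rangle+o(1).
\end{aligned}
\tag{16}
$$

Suppose first that $c_\alpha=c_\theta=c$. For $A<2.5$ and $|\beta|,|\delta|=O(\epsilon)$, the averages in Appendix A reduce (16) to
$$
\begin{aligned}
\mathcal D\log Y&=bJ_0(A)-h/G+O(\epsilon^2)+o(1),\\
\mathcal D\log z&=b\nu\,[J_0(A)+O(\epsilon^2)+o(1)],\\
\mathcal D\delta&=b\nu\,[J_0(\sqrt2A)\beta\mathbf e-J_0(A)\delta+O(\epsilon^2)+o(1)],\\
\mathcal D\beta&=-\Lambda(\beta-\mu\,\delta\cdot\mathbf e)+O(\epsilon^2)+o(1),\\
\mathcal D\hat\theta&=O(\epsilon)+o(1),
\end{aligned}
\tag{17}
$$
where
$$\Lambda=\frac{J_1(A)}A(cRa-bN^2),\qquad\mu=\frac{J_1(\sqrt2A)}{\sqrt2J_1(A)}.$$
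For unequal gains, the first four equations hold with $c=c_\alpha$ and an additional $O(N)$ beside each $o(1)$. This is because (16) is smooth in $Y/\omega$, and those four equations do not involve $c_\theta$ at $N=0$.

Appendix A also proves
$$|J_0(\sqrt2a)|<J_0(a),\qquad J_0(\sqrt2A)<J_0(A),\qquad J_1(A)>0,\qquad0<\mu<1. \tag{18}$$

We will use an elementary fact. If the leading terms of an increment point strictly inward on each face of a compact region, then sufficiently small steps with sufficiently small errors preserve the region. The common factor $\nu$ in $\mathcal D\delta$ only rescales the step.

**Proposition 4.** Let $0<a\le2$ and $L>L_*$, with the quadratic field allowed. For any positive $c_\alpha,c_\theta,R,V_c$, there are $k_1>0$ and a nonempty open set $U$ of initial states, both independent of $\omega$, such that every solution from $U$ satisfies
$$\sup_{t\ge0}F(|r(t)|)\ge k_1\omega$$
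for all large $\omega$. The set $U$ is bounded in $(r,E)$ and contains states with the filter at rest.

Hence the loop is not semiglobally bounded. In the quadratic field, the vehicle reaches a distance of at least $\sqrt{k_1\omega/q}$.

*Proof.* Let $U$ consist of the states with
$$z_0<z<2z_0,\qquad|\delta|<\epsilon/2,\qquad|\alpha-\pi/2|<\epsilon/2,\qquad|E|<|f^*|+1.$$
Choose $N_0>0$ so small that, for $0\le N\le2N_0$,
$$\Lambda>0,\qquad|J_0(\sqrt2A)|<J_0(A),\qquad bJ_0(A)>h/L.$$
Next choose $\epsilon$ small. If the gains are unequal, decrease $N_0$ until it is small compared with $\epsilon$. Finally, take $z_0$ large and then $\omega$ large. Initially $Y>0$, $N<N_0$, $|\beta|<\epsilon$, and $\zeta$ is as small as desired.

Consider the box $|\beta|\le\epsilon$, $|\delta|\le\epsilon$, while $N\le2N_0$. By (17), the leading terms satisfy
$$
\begin{aligned}
\beta\,\mathcal D\beta&\le-\Lambda(1-\mu)\epsilon^2&&\text{on }|\beta|=\epsilon,\\
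\delta\cdot\mathcal D\delta&\le-b\nu\big(J_0(A)-|J_0(\sqrt2A)|\big)\epsilon^2&&\text{on }|\delta|=\epsilon.
\end{aligned}
$$
Thus the box is preserved. Moreover, $z$ increases and $\mathcal D\log Y$ is bounded below by a positive constant.

We check that the hypotheses of (16) persist. Since $X>0$, the variable $E$ increases, and so $Y\le F(|r|)+|E(0)|$. Convexity gives $F(d)\le dF'(d)$, hence $\nu\le2$.

For bounded slope, $G/Y$ stays small because $G\le L$ and $Y$ increases. In the quadratic field, $F(d)=dF'(d)/2$, so $\nu\le2/3$. As $h/G$ is small there, (17) shows that $Y/z$ increases, and again $G/Y$ stays small. In both cases $G/\omega=(G/Y)N/c_\alpha$ is small.

It follows that $N$ reaches $N_0$ in finite time. At that time,
$$F(|r|)=Y+E\ge N_0\omega/c_\alpha-|f^*|-1 .\qquad∎$$

For finite $L>L_*$, define $A_*\in(a,j)$ and $N_*>0$ by
$$J_0(A_*)=\frac h{bL},\qquad N_*=\sqrt{A_*^2-a^2}. \tag{19}$$

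**Proposition 5.** Let $0<a\le2$, and let the field have bounded slope $L>L_*$. Suppose that $c_\alpha=c_\theta=c$ and
$$bN_*^2<cRa. \tag{20}$$
For each $\epsilon'>0$, the set $U$ of Proposition 4 can be chosen so that, for all large $\omega$, every solution from $U$ satisfies
$$\left|\frac{|r(t)|}{\omega t}-\frac{hN_*}{cL}\right|<\epsilon'\qquad\text{for all large }t.$$

*Proof.* Continue the solution from the end of the first period at which $N\ge N_0$. There $\nu\le2$ and $|\beta|,|\delta|\le\epsilon$. Since the gains are equal, $N_0<N_*$ was chosen independently of $\epsilon$. Both $Y$ and $z$ are now at least of order $\omega$, so $\zeta\to0$ and $G\to L$ as $\omega\to\infty$.

Equations (16) are then an Euler scheme, with vanishing step and error, for a smooth autonomous system in $(N,\nu,\delta,\beta,\hat\theta)$. The set $\beta=0$, $\delta=0$ is invariant for that system. On it, in the time variable $Lt$,
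$$\dot N=N\big(bJ_0(A)-h/L\big),\qquad\dot\nu=\nu\big(bJ_0(A)-h/L-b\nu J_0(A)\big).$$
Thus $N$ increases to $N_*$. For $\nu>0$, the ratio $N/\nu$ has derivative $bJ_0(A)N$, which is bounded below by a positive constant. Hence $\nu\to0$, uniformly over initial values in $[0,2]$.

Let $\mu_*,\Lambda_*$ denote values at $N_*$, and put $\tilde\beta=\beta-\mu_*\delta\cdot\mathbf e$. Fix a small $\epsilon_1$. By continuous dependence on a finite interval, we may choose $\epsilon$ small, then $z_0$ and $\omega$ large, so that the solution enters the region
$$|N-N_*|\le\epsilon_1,\qquad|\delta|\le\epsilon_1,\qquad|\tilde\beta|\le\epsilon_1^{3/2} \tag{21}$$
with $\nu\le\epsilon_1$.

Within (21), $z$ increases and $Y$ is nearly constant. Therefore $\nu\le2\epsilon_1$, and $\zeta$ remains small. By (17),
$$
\begin{aligned}
\mathcal DN&=-\frac{bN_*^2J_1(A_*)}{A_*}(N-N_*)+O(\epsilon_1^2)+o(1),\\
\mathcal D\tilde\beta&=-\Lambda_*\tilde\beta+O(\epsilon_1^2)+o(1),\\
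\delta\cdot\mathcal D\delta&=b\nu\big[\mu_*J_0(\sqrt2A_*)(\delta\cdot\mathbf e)^2-J_0(A_*)|\delta|^2+O(\epsilon_1^{5/2})+o(1)\big].
\end{aligned}
$$
Condition (20) gives $\Lambda_*>0$. Since $J_0(A_*)>0$, (18) gives $\mu_*J_0(\sqrt2A_*)<J_0(A_*)$. All faces of (21) are therefore inward, and the solution remains in this region at the end of every later period.

From then on,
$$\dot E=hX=\frac{h\omega}c\big(N_*+O(\epsilon_1)\big),$$
and $Y$ is bounded in time. The claim follows from $F(|r|)=E+Y$ and $F(d)/d\to L$, on taking $\epsilon_1$ small. ∎

**Corollary 2.** Let $0<a\le2$ and $c_\alpha=c_\theta=c$. Proposition 5 applies to all slopes sufficiently close above $L_*$. It applies to every finite slope $L>L_*$ if $cRa\ge b(j^2-a^2)$.

*Proof.* By (19), $N_*\to0$ as $L\downarrow L_*$, and $N_*^2<j^2-a^2$. ∎

**Remark 2.** A negative washout output makes the vehicle reverse. If $bLJ_0(a)>h$, reversing lowers the signal faster than the filter adapts, so the reverse speed grows. The feedback terms then widen the probing motion from amplitude $a$ to $A$. Growth stops at $A=A_*$, which requires an output of order $\omega$. This explains why faster probing gives faster escape.

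## V. Examples

The first simulation in [1] uses $a=2$, $b=5$, $h=10$, $c_\alpha=c_\theta=100$ and $q=1$. For these values,
$$\Gamma\approx0.52,\qquad L_*\approx8.93.$$
The second condition of Corollary 2 holds whenever $R\ge0.045$.

For such an offset, take
$$F(d)=200\Big(\sqrt{1+d^2/100}-1\Big).$$
The resulting field is radial and strictly concave, as required in Remark 1 of [1], and $F(d)=d^2+O(d^4)$ at the source. Its slope is $L=20$, so $A_*\approx2.22$ and $N_*\approx0.96$. For all large $\omega$, an open set of trajectories leaves the source at a mean speed of about $0.0048\,\omega$.

These numbers are evaluations of the formulas above. We do not assert that the frequency $\omega=40$ used in [1] is already in the asymptotic range.

## VI. Conclusion

Under fast probing, the local convergence theorem of [1] has no global extension in the quadratic field, where the worst-case exponent of divergence is $(\Gamma+o(1))\sqrt\omega$. For $a\le2$ it has no semiglobal extension either. In that amplitude range and for a small bias velocity, the inequality $bLJ_0(a)<h$ determines semiglobal boundedness in concave radial fields of bounded slope, apart from the case of equality.

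We have not settled that borderline case, the threshold for $a>2$, or the measure of the divergent set in the quadratic field.

## Appendix A. Computation of the Averages

For equal gains, define $x=\tau+\phi$, where $A\cos\phi=a$ and $A\sin\phi=N$. Then
$$\alpha=\pi/2-\beta+A\sin x,\qquad\theta=\hat\theta+A\cos x,$$
$$A\sin\tau=a\sin x-N\cos x,\qquad A\cos\tau=a\cos x+N\sin x.$$

We use the identity $\langle e^{i(p\sin x+p'\cos x)}\rangle=J_0(\sqrt{p^2+p'^2})$ and its first derivatives. Let $\mathbf e^\perp$ be $\mathbf e$ rotated by $\pi/2$. In (horizontal, vertical) components,
$$
\begin{aligned}
\langle u\rangle&=\big(J_0(\sqrt2A)\sin\beta\;\mathbf e,\ \ J_0(A)\cos\beta\big),\\
\langle u\sin x\rangle&=\big(-\tfrac1{\sqrt2}J_1(\sqrt2A)\cos\beta\;\mathbf e,\ \ J_1(A)\sin\beta\big),\\
\langle u\cos x\rangle&=\big(\tfrac1{\sqrt2}J_1(\sqrt2A)\sin\beta\;\mathbf e^\perp,\ \ 0\big).
\end{aligned}
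\tag{22}
$$
Substituting (22) and $\hat g=(\delta,1)/\sqrt{1+|\delta|^2}$ into (16) gives (17).

On $(0,3.8)$, $J_0$ is decreasing, and $J_1(x)/x$ is positive and decreasing. This proves the last three assertions of (18) for $A<2.5$. For $a\le2$, it also gives
$$J_0(a)+J_0(\sqrt2a)\ge J_0(2)+J_0(2\sqrt2)>0.22-0.20>0,$$
which completes the first assertion.

It remains to show that $\lambda_a>0$. By compactness, it suffices to show that
$$n_z\sin(\hat\alpha+a\sin\tau)+n_h\cos(\hat\alpha+a\sin\tau)\cos(\tilde\theta+a\cos\tau)$$
is constant only if $n_z=n_h=0$. Suppose it is constant. Comparing $\tau$ with $\pi-\tau$ gives $n_h\sin\tilde\theta=0$. With $y=\sin\tau$, the expression becomes
$$n_z\sin(\hat\alpha+ay)\pm n_h\cos(\hat\alpha+ay)\cos\big(a\sqrt{1-y^2}\big).$$
This is an entire function of $y$, so it is constant everywhere. It is unbounded for real $y\to\infty$ unless $n_h=0$. Then $n_z=0$ as well.

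## Appendix B. Boundedness Below the Critical Slope

We prove Proposition 3. Write $\alpha=\hat\alpha+a\sin\tau$ and $\theta=\hat\theta+a\cos\tau$. The system for $(r,E,\hat\alpha,\hat\theta)$ is $C^1$ and periodic in $\tau$, with a right-hand side that does not otherwise depend on $\omega$. We first study its average.

Put $P=h-b\,g\cdot u$. By (18) and (22), $|m|\le J_0(a)$. Hence
$$\langle P\rangle\ge h-bLJ_0(a)>0.$$
Averaging (3) gives
$$\dot Y=-\langle P\rangle Y+\langle\Delta P\rangle-V_c\,g\cdot m.$$
The last two terms are bounded, since $|\Delta|\le RL$. Thus $Y$ and $\dot r$ are bounded, and eventually $|Y|\le Y_1$ for a constant $Y_1$ independent of the initial state. The bounds and the entry time are uniform on bounded sets.

Suppose now that $|Y|\le Y_1$, and put $W=h-bY/R$. As $|r|\to\infty$, we have $X=(R/b)(P-W)+o(1)$. Therefore
$$
\begin{aligned}
\dot W+W\langle P\rangle&=\langle P^2\rangle+\frac{bV_c}R\,g\cdot m+o(1),\\
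\dot W-\frac b{hR}W\dot E&=\langle(P-W)^2\rangle+\frac{bV_c}R\,g\cdot m+o(1).
\end{aligned}
$$
Both mean squares are at least the variance of $P$, which is at least $b^2G^2\lambda_a$. Since $V_c<bRL\lambda_a$, both right-hand sides exceed a constant $k_2>0$ whenever $|r|\ge d_1$, for some $d_1$.

Consider a time interval starting at $t_0$ on which $|r|\ge d_1$. By the first equation, $\dot W\ge k_2/2$ whenever $W\le W_0:=k_2/(2h+2bL)$. So $W\ge W_0$ after a bounded time. From then on, the second equation gives
$$\frac d{dt}\Big(\log W-\frac{bE}{hR}\Big)\ge\frac{k_2}{h+bY_1/R}.$$
Since $F(|r|)=E+Y$ and $W$ is bounded, there are constants $K,k_3>0$ such that, on this interval,
$$F(|r(t)|)\le F(|r(t_0)|)+K-k_3(t-t_0).$$

Consequently, averaged solutions from any bounded set remain uniformly bounded. After a uniform time, their $(r,E)$ components stay in a fixed compact set $\mathcal K$.

Finally, we use the finite-time averaging theorem [16, Ch. 10]. For a $C^1$ periodic system, exact and averaged solutions with the same initial state differ by $O(1/\omega)$ on any fixed time interval on which the averaged solution remains in a compact set. The estimate is uniform in the initial time and over compact sets of initial states.

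Choose $T$ so that averaged solutions from the given initial set, and from the unit neighborhood of $\mathcal K$, are in $\mathcal K$ at time $T$. For large $\omega$, the exact solution then lies in that neighborhood at all times $T,2T,\dots$. On each intervening interval it stays within distance one of the corresponding averaged solution. This gives a uniform bound $D'$, and an ultimate bound $D$ that depends only on the averaged solutions starting near $\mathcal K$. ∎
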